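# Single Index Bandits Beyond Monotonicity: Crossing Numbers Determine the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, $K$ arms are drawn independently in each round, and an arm's mean reward is an unknown function $f$ of an unknown linear score. Regret $\tilde O(\sqrt T)$ is known for monotone links, while general Lipschitz links require $T^{2/3}$. We identify the structure that separates the two. Let $N_f(\varepsilon)$ be the largest number of times $f$ crosses a horizontal band of height $\varepsilon$. For every continuous link, the minimax regret over its reparametrizations is
$$\sup_{0<\varepsilon<\operatorname{osc}f}\ \min\Big\{\varepsilon T,\ \sqrt{K\,(d+N_f(\varepsilon))\,T}\Big\}$$
up to a factor $O(\sqrt{\log T})$. In particular, all unimodal, convex and piecewise monotone links admit $\tilde O(\sqrt T)$ regret, without any smoothness. For fixed $K$ and under Stein-type conditions, one polynomial-time algorithm attains these rates simultaneously, without knowing the shape or the smoothness of the link. Independence of the arms is essential: without it, unimodal links already force $T^{2/3}$.

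## 1 Introduction

Contextual bandits describe repeated decisions in which only the chosen action's reward is seen. Generalized linear bandits (Filippi et al., 2010) model that reward as a known link applied to a linear score. Kang et al. (2026) dropped the requirement that the link be known and called the resulting problem the single index bandit (SIB). They obtained regret $\tilde O(\sqrt T)$ for increasing links and $\tilde O(T^{3/4})$ for general ones. They asked whether $\sqrt T$ is possible in general, and suggested that it needs further structure. Dey et al. (2026) then showed that the minimax rate over Lipschitz links is $T^{2/3}$.

This leaves open what the structure is. Consider a dose response that rises and then falls. To choose between arms on opposite sides of the peak, the agent must compare two unknown curves, even if it knows the index. Each curve can be estimated only at rate $n^{-1/3}$, which suggests regret $T^{2/3}$. We show that the true rate is $\sqrt T$, and we determine the rate for every other shape.

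Our starting point is that, for independent arms, the value of a ranking is linear in its level sets. Each level set can therefore be learned separately. A unimodal function is an infinite-dimensional object, but its level sets are intervals. Our contributions are as follows.

- We give an algorithm with regret $O(\sqrt{KDT\log T})$ for any reward function whose level sets lie in a class of VC dimension $D$ (Theorem 3.2).
- We determine the SIB regret for every shape of link, jointly in $T$, $K$ and $d$ (Theorem 3.4). This gives a necessary and sufficient condition for $\tilde O(\sqrt T)$ regret.
- We show that the crossing numbers need not be known (Theorem 3.6), although comparable adaptation is impossible in continuum-armed bandits.
- We combine this with Stein's identity to obtain a tuning-free, polynomial-time algorithm whose regret depends on the dimension only through an additive $\tilde O(\sqrt{dT})$ (Theorem 3.7).

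Related work and the origins of our tools are discussed in Appendix A.

## 2 Preliminaries

Let $T,K\ge2$. In round $t$ the agent sees arms $x_{t,1},\dots,x_{t,K}$, drawn i.i.d. from a known distribution $\mathcal D$ on $\mathbb R^d$. It pulls one arm $x_t$ and receives $y_t\in[0,1]$, drawn from a fixed conditional law with mean $r(x_t)$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a r(x_{t,a})-r(x_t)\Big).$$
In an SIB, $r(x)=f(x^\top\theta_*)$ for an unknown unit vector $\theta_*$ and an unknown measurable $f:\mathbb R\to[0,1]$. For a generic arm set $x_1,\dots,x_K$ and a function $g$, write
$$V_*=\mathbb E\max_a r(x_a),\qquad \operatorname{err}(g)=\mathbb E\max_a|r(x_a)-g(x_a)|.$$
Put $\operatorname{osc}f=\sup f-\inf f$. The constants $c,C$ are absolute unless stated otherwise.

**Definition 2.1.** The *crossing number* $N_f(\varepsilon)$ is the supremum of those $m$ for which there are a level $a$ and points $z_0<\dots<z_m$ at which $f$ is alternately $\le a$ and $\ge a+\varepsilon$, starting with either.

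Composing $f$ with a monotone map of its argument cannot increase $N_f$. Three examples will be useful.

- If $\mathbb R$ splits into $m$ intervals on which $f$ is monotone, then $N_f(\varepsilon)\le2m$ for all $\varepsilon$.
- If $f$ has total variation $V$, then $N_f(\varepsilon)\le V/\varepsilon$.
- A $\beta$-Hölder function on an interval of length $\ell$ has $N_f(\varepsilon)=O(1+\ell\varepsilon^{-1/\beta})$ there. Indeed, it lies within $\varepsilon/3$ of a piecewise polynomial with that many pieces.

The following variant of the conditions of Kang et al. is used only in Section 3.4.

**Assumption 2.2.** The link is $C^1$, with $|f'|\le L$ and $|\mathbb Ef'(X^\top\theta_*)|\ge\mu>0$ for $X\sim\mathcal D$. The law $\mathcal D$ has a $C^1$ density $p$ with score $S=-\nabla\log p$. For every unit vector $u$, we have $\mathbb E(u^\top S(X))^2\le M$ and $\mathbb Ee^{(u^\top X)^2/M}\le2$.

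Running times count real arithmetic operations, exponentials, and evaluations of $S$ and of the distribution functions of projections of $\mathcal D$. The algorithm ESTOR of Kang et al. uses these same two kinds of access to $\mathcal D$.

## 3 Methods

### 3.1 Learning Level Sets Instead of Rewards

Let $J$ be the power of two in $[KT,2KT)$ and let $s_j=j/J$. For $1\le j\le J$ define
$$\omega_j=J\big[(1-s_{j-1})^K-(1-s_j)^K\big],\qquad c_j=\omega_j-\omega_{j+1},$$
with $\omega_{J+1}=0$. Then $c_j>0$ and $\sum_jc_j\le K$. A selection rule *has density* $w$ if the arm it pulls has law $w\,d\mathcal D$.

**Lemma 3.1.** Let $b_1,\dots,b_J:\mathbb R^d\to[0,1]$ satisfy $\int b_j\,d\mathcal D=s_j$. Then some selection rule has density $w=\sum_jc_jb_j$.

If $b_1\le\dots\le b_J$, the following *label rule* does. Give each arm $x$ an independent label with $\mathbb P(\text{label}\le j\mid x)=b_j(x)$. Give it the rank $(\text{label}-\zeta)/J$, with a fresh uniform $\zeta\in[0,1]$. Pull the arm of smallest rank.

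Think of $b_j$ as a guess at the best $s_j$-fraction of arms. The guesses need not be consistent with one another, so they can be learned separately.

> **Algorithm 1: Level-set Exponential Weights (LEXP)**
>
> **Input:** a finite family $\mathcal C$ of sets containing $\emptyset$ and $\mathbb R^d$, a prior $Q_0$ of full support on it, and $\eta>0$. Set $L_0=0$. In round $t$:
>
> 1. For each $j<J$, let $Q_{t,j}(E)\propto Q_0(E)\exp\big(\lambda\mathcal D(E)-\eta L_{t-1}(E)\big)$ for $E\in\mathcal C$. Choose $\lambda$ so that the mean of $\mathcal D(E)$ is $s_j$.
> 2. Put $b_{t,j}(x)=Q_{t,j}(x\in E)$ and $b_{t,J}=1$. Pull an arm by a rule with density $w_t=\sum_jc_jb_{t,j}$.
> 3. Set $L_t(E)=L_{t-1}(E)+(1-y_t)\mathbf 1_E(x_t)/w_t(x_t)$.

**Theorem 3.2.** Let $\mathcal A$ be a family of measurable sets that cuts at most $(2n)^D$ subsets out of any $n$ points, where $D\ge1$. This holds, for example, if $\mathcal A$ has VC dimension $D$. With inputs depending only on $\mathcal A,\mathcal D,K,T$, Algorithm 1 satisfies
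$$\mathbb ER_T\le 2T\operatorname{err}(g)+C\sqrt{KDT\log T}$$
for every $r$ and every finitely valued $g$ whose superlevel sets lie in $\mathcal A\cup\{\emptyset,\mathbb R^d\}$.

**Proof sketch.** Each $j$ runs its own exponential weights algorithm, and the total regret is the $c_j$-weighted sum of their regrets. The weighted variance terms add up to at most $1/w_t(x_t)$, whose mean is one. The complexity terms carry total weight at most $K$. Neither depends on the number of levels. See Appendix B.

### 3.2 The Regret of Every Link

**Corollary 3.3.** For every $m$, Algorithm 1 can be tuned so that every SIB with $N_f(\varepsilon)\le m$ has
$$\mathbb ER_T\le2\varepsilon T+C\sqrt{K(d+m)T\log T}.$$
If $\theta_*$ is known to be $s$-sparse, $d$ can be replaced by $s\log(2d)$.

To state a converse for an individual $f$, we must say what the agent does not know. Let $R_T^*(f)$ be the minimax expected regret over all $\theta_*$, all known $\mathcal D$, and all links $f\circ h$ with $h$ a smooth increasing bijection of $\mathbb R$. The agent thus knows the shape of the link but not its parametrization. For increasing $f$, this is the problem of an unknown monotone link.

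**Theorem 3.4.** Let $d\ge2$, and let $f:\mathbb R\to[\frac14,\frac34]$ be continuous and nonconstant. Define
$$\mathfrak r_T(f)=\sup_{0<\varepsilon<\operatorname{osc}f}\min\Big\{\varepsilon T,\sqrt{K(d+N_f(\varepsilon))T}\Big\}.$$
Then
$$c\,\mathfrak r_T(f)\le R_T^*(f)\le C\,\mathfrak r_T(f)\sqrt{\log T}.$$

The range restriction only keeps Bernoulli noise nondegenerate. For fixed $K$ and $d$, the theorem has two immediate consequences.

- $R_T^*(f)=\tilde O(\sqrt T)$ **if and only if** $N_f(\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$.
- If $N_f(\varepsilon)\asymp\varepsilon^{-\kappa}$, then $R^*_T(f)=\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$. The rate $T^{2/3}$ is the case $\kappa=1$, the fastest oscillation that a Lipschitz link on a bounded interval can have.

No analysis that also covers dependent arms, such as a reduction to regression oracles, can prove these upper bounds.

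**Proposition 3.5.** Let $d=1$ and let the two arms be $Z$ and $-Z$, with $Z\sim N(0,1)$. The minimax regret over unimodal $1$-Lipschitz links is at least $cT^{2/3}$.

These three results are proved in Appendix C.

### 3.3 Improved Algorithm Agnostic to the Crossing Numbers

We next remove the tuning and the exponential running time, first for a given direction $\theta$. Assume that $x^\top\theta$ has a continuous distribution function $F$, so that $z(x)=F(x^\top\theta)$ is uniform on $[0,1]$.

**The learner.** Cut $[0,1]$ into $J$ equal bins, and let $\mathcal C$ consist of all unions of bins. Under $Q_0$, the bin indicators form a Markov chain that starts uniformly and flips with probability $1/J$.

Each $Q_{t,j}$ is then a ferromagnetic Ising chain, whose marginals take $O(J)$ operations by forward–backward recursion. The derivative in $\lambda$ of the probability that $x\in E$ is $\operatorname{Cov}(\mathbf 1_E(x),\mathcal D(E))$. It is nonnegative, because increasing functions are positively correlated under a ferromagnetic Ising measure (Fortuin et al., 1971). Hence $b_{t,j}$ increases with $j$, and the label rule applies.

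**The audits.** If $\eta$ is too small, the learner can miss many narrow peaks. We detect this by testing a few randomly chosen local changes to its rule.

Call the arm of smallest rank the *default*, arm 1 the *candidate*, and the arm of smallest rank among $2,\dots,K$ the *rival*. If the rival has rank $U'$, put $v=1-(1-U')^{K-1}$. The point $(z(x_1),v)$ is uniform on the unit square.

Let $\Lambda=C_0\log J$ for a large absolute constant $C_0$. A *dyadic rectangle* is a product of two dyadic intervals of length at least $1/J$. A *type* consists of:

- a shape of dyadic rectangle, whose area we denote by $\alpha$;
- an option $o\in\{\text{candidate},\text{rival}\}$;
- a power of two $\gamma$ with $\Lambda\sqrt{\alpha T}\le\gamma\le\alpha T$.

There are at most $A=2(1+\log_2J)^3$ types.

> **Algorithm 2: Audited LEXP (ALEXP)**
>
> For stages $k=0,1,\dots$:
>
> 1. Start a fresh learner with $\eta=2^k/\sqrt T$, and put $W=64A\eta T$.
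> 2. For each type, put $q=\Lambda^2\alpha T/\gamma^2$ and $\pi=\min\{1,\Lambda\gamma/W\}$. Give each rectangle of that shape an *auditor*, independently with probability $\pi$. An auditor holds a score, initially zero, and a two-action copy of Exp3-IX (Neu, 2015).
> 3. Repeat *cycles*, each made of one learning round and one audit round per type. All rounds of a cycle use the same label probabilities. The learner is updated at the end of the cycle, from its own round only.
> 4. In an audit round, if $(z(x_1),v)$ lies in a rectangle with an auditor of that type, activate the auditor with probability $q$. If no auditor is active, pull the default.
> 5. An active auditor draws a fair sign $\sigma$. If $\sigma=-1$, it pulls the default. If $\sigma=1$, Exp3-IX chooses between the default and $o$ and is updated. The auditor adds $2\sigma y$ to its score. It raises a permanent *flag* when the score reaches $q\gamma/2$.
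> 6. End the stage after the first cycle in which some type has at least $\pi W/\gamma$ flags.

**Theorem 3.6.** Algorithm 2 runs in time $\operatorname{poly}(d,K,T)$. For every $r$, simultaneously for all $f:\mathbb R\to[0,1]$ and $\varepsilon>0$,
$$\mathbb ER_T=\tilde O\Big(KT\big[\varepsilon+\operatorname{err}(f_\theta)\big]+K^{3/2}\sqrt{(1+N_f(\varepsilon))T}\Big),$$
where $f_\theta(x)=f(x^\top\theta)$. Only absolute constants and powers of $\log(KT)$ are hidden.

**Proof sketch.** Up to approximation error, the learner's regret is $K$ times the gain from re-ranking arm 1 alone. That gain splits over dyadic rectangles with $\sum\sqrt\alpha=\tilde O(\sqrt{1+N_f(\varepsilon)})$. Rectangles whose gain is below the noise level $\sqrt{\alpha T}$ are therefore harmless. The audits estimate the total gain of the others by sampling, at cost $\tilde O(\sqrt T)$. See Appendix D.

### 3.4 Extension to an Unknown Index

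We now need to estimate $\theta_*$ at the parametric rate while paying for few exploration rounds. We first find a slab with high rewards and a slab with low rewards. When arm 1 is in the high slab and all other arms are in the low one, pulling arm 1 costs nothing.

Let $\xi=1/\log T$, and define tents $\varphi_k(z)=(1-|z/\xi-k|)_+$ for integers $|k|\le\xi^{-2}$. Vector means are estimated by the coordinatewise median of means.

> **Algorithm 3: Stein LEXP (SLEXP)**
>
> 1. Pull arm 1 for $n_0=\lceil\sqrt{dT}\rceil$ rounds. Let $\theta_0$ be the normalized estimate of $\mathbb E[yS(x)]$.
> 2. Define slabs $E_k=\{x:|x^\top\theta_0-k\xi|\le\xi\}$ and local scores
> $$S_k(x)=\varphi_k(x^\top\theta_0)S(x)-\varphi_k'(x^\top\theta_0)\theta_0.$$
> Pull arm 1 for $n_0$ more rounds. Let $\hat a_k$ be the average reward in $E_k$, and let $\hat\nu_k$ estimate $\nu_k=\mathbb E[yS_k(x)]$.
> 3. Choose $k,l$ with $\mathcal D(E_k),\mathcal D(E_l),\|\hat\nu_k\|_2\ge\xi^2$ and $\hat a_k-\hat a_l\ge\sqrt\xi$. If there are none, play arbitrarily.
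> 4. Put $\hat\theta_1=\theta_0$. Epoch $i=1,2,\dots$ consists of $2^i$ pairs of rounds.
>    - The first rounds of the pairs run a fresh ALEXP with direction $\hat\theta_i$ and horizon $2^i$.
>    - A second round is *free* if arms $2,\dots,K$ lie in $E_l$. In a free round with $x_1\in E_k$, pull arm 1 and record $yS_k(x_1)$. In any other free round, record $0$.
>    - When arm 1 is not forced in this way, reuse the randomized rule of the pair's first round, without updating it.
>    - Let $\hat\theta_{i+1}$ be the normalized estimate of the mean of the epoch's records, or any unit vector if this is undefined.

**Theorem 3.7.** Under Assumption 2.2, Algorithm 3 runs in time $\operatorname{poly}(d,K,T)$ and satisfies
$$\mathbb ER_T\le C'(\log T)^{K+C}\,\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{(d+N_f(\varepsilon))T}\Big\}.$$
Here $C'$ depends only on $K,L,\mu,M$, and crossings need only be counted on $[-\log T,\log T]$.

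The proof is in Appendix E. The algorithm knows nothing about $f$, including $L$ and $\mu$. For fixed $K$ it attains all of the following at once.

| Link | Regret of SLEXP |
|---|---|
| monotone, unimodal or convex | $\tilde O(\sqrt{dT})$ |
| $m$ monotone pieces | $\tilde O(\sqrt{(d+m)T})$ |
| $\beta$-Hölder, any $\beta\ge1$ | $\tilde O(\sqrt{dT}+T^{(\beta+1)/(2\beta+1)})$ |

Each property is needed only on $[-\log T,\log T]$.

## 4 Conclusion

With independent arms, the price of an unknown link is set by how often it crosses a band of values. Monotonicity is the case of one crossing, and any bounded number of crossings gives the same $\sqrt T$ rate. The agent does not need to know which case it faces.

**Limitation and Future Work.** We assume that $\mathcal D$ is known. We also assume bounded rewards, whereas Kang et al. need only finite variance. The upper bound in Theorem 3.4 uses exponential time, and our polynomial-time bounds are not sharp in $K$. The lower bound concerns the whole reparametrization class of $f$; subclasses such as those satisfying Assumption 2.2 may be easier. We have not run experiments.

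# Appendix

## A Related Work and Discussion

**Single index bandits.** The model, the use of Stein's identity in it, and the formula for the density of a greedily chosen arm come from Kang et al. (2026). Lemma 3.1 grows out of that formula. The closest later work is Dey et al. (2026), whose $T^{2/3}$ rate corresponds to $N_f(\varepsilon)\asymp1/\varepsilon$. Liu et al. (2026) treat low-rank parameters. Ma and Cai (2026), Arya et al. (2026) and Arya and Ong (2026) study a different model, with a shared context and arm-specific indices.

**Level sets.** Estimation through level sets is the excess mass approach of Polonik (1995), and Clémençon and Vayatis (2010) assemble offline rankings from level sets. Our update and variance calculation follow Exp4 (Auer et al., 2002), and the Markov prior is that of Herbster and Warmuth (1998). The new step is to run one learner per quantile and use Border's theorem from auction theory to play all their outputs at once. Our lower bounds adapt constructions of Auer et al. (2002) and Rigollet and Zeevi (2010).

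**Adaptation.** Cost-free adaptation is impossible for continuum-armed bandits (Locatelli and Carpentier, 2018), for contextual bandits under margin conditions (Gur et al., 2022), and for general nested policy classes (Marinov and Zimmert, 2021). Theorem 3.6 concerns a different setting, where a narrow peak is rarely offered and missed reward can be tested locally. Randomized multiscale checks appear in nonstationary bandits (Auer et al., 2019), and local tests for unions of intervals appear in Balcan et al. (2012).

## B Proof of Theorem 3.2

### B.1 Useful Lemmas

**Proof of Lemma 3.1.** Suppose first that the $b_j$ increase with $j$, and put $b_0=0$. The labels are i.i.d. uniform on $\{1,\dots,J\}$, so the ranks are i.i.d. uniform on $[0,1]$. An arm of rank $u$ wins with probability $(1-u)^{K-1}$, so an arm with label $j$ wins with probability $\omega_j/K$. The density is $\sum_j\omega_j(b_j-b_{j-1})=w$.

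For the general case we use the theorem of Border (1991). A measurable $P:\mathbb R^d\to[0,1]$ is the conditional winning probability of an arm, under some symmetric rule selecting at most one of $K$ i.i.d. arms, if and only if
$$K\int_EP\,d\mathcal D\le1-(1-\mathcal D(E))^K\quad\text{for all measurable }E.$$

Take $P=w/K$. If $\mathcal D(E)=s$, then $\int_Ew\,d\mathcal D\le\sum_jc_j\min\{s_j,s\}$. The right side is linear between grid points and equals $1-(1-s)^K$ at each of them. By concavity it is at most $1-(1-s)^K$ everywhere. Finally, $\int w\,d\mathcal D=1$, so the rule selects an arm almost surely. ∎

In Algorithm 1, $w_t$ is constant on the finitely many atoms generated by $\mathcal C$. The rule can therefore be found by a finite linear program.

**Lemma B.1.** For $j<J$, let $Q_j$ be any law on $\mathcal C$ under which $\mathcal D(E)$ has mean $s_j$. Let $w^\circ$ be the associated density, as in step 2 of Algorithm 1. Then
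$$\mathbb E\sum_{t\le T}\int r\,(w^\circ-w_t)\,d\mathcal D\le\frac K\eta\max_j\mathrm{KL}(Q_j\|Q_0)+\frac{\eta T}2.$$

*Proof.* The multiplier in step 1 exists because the mean mass increases continuously from 0 to 1 with $\lambda$. Fix $j$ and call $Q$ feasible if its mean mass is $s_j$. Put $\ell_t=L_t-L_{t-1}\ge0$ and
$$\Psi_t=\min_{Q\text{ feasible}}\big\{\eta\,\mathbb E_QL_t+\mathrm{KL}(Q\|Q_0)\big\}.$$
The exponential form of $Q_{t,j}$ gives, for every feasible $Q$,
$$\eta\,\mathbb E_QL_{t-1}+\mathrm{KL}(Q\|Q_0)=\Psi_{t-1}+\mathrm{KL}(Q\|Q_{t,j}).$$
Add $\eta\,\mathbb E_Q\ell_t$ and minimize, dropping the constraint on the right. This gives
$$\Psi_t-\Psi_{t-1}\ge-\log\mathbb E_{Q_{t,j}}e^{-\eta\ell_t}\ge\eta\,\mathbb E_{Q_{t,j}}\ell_t-\tfrac{\eta^2}2\mathbb E_{Q_{t,j}}\ell_t^2.$$
Since $\Psi_0\ge0$, summing over $t$ yields
$$\sum_t\big(\mathbb E_{Q_{t,j}}\ell_t-\mathbb E_{Q_j}\ell_t\big)\le\frac{\mathrm{KL}(Q_j\|Q_0)}\eta+\frac\eta2\sum_t\frac{b_{t,j}(x_t)}{w_t(x_t)^2}.$$

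Multiply by $c_j$ and sum over $j<J$. For each $t$ the last fractions add up to at most $1/w_t(x_t)$, which has conditional mean 1. The conditional mean of $\ell_t(E)$ is $\int_E(1-r)\,d\mathcal D$. As $w_t$ and $w^\circ$ both integrate to 1, the left side has the stated expectation. ∎

For a finitely valued $g$, $X\sim\mathcal D$ and an independent uniform $\zeta$, define the *ideal rank*
$$U^\circ(x,\zeta)=\mathbb P(g(X)>g(x))+\zeta\,\mathbb P(g(X)=g(x)).$$
It is uniform when $x\sim\mathcal D$. The arm of smallest ideal rank maximizes $g$, so pulling it has expected reward
$$V^\circ\ge V_*-2\operatorname{err}(g).\tag{1}$$

**Lemma B.2.** Each $b_j^\circ(x)=\mathbb P(U^\circ\le s_j\mid x)$ has mass $s_j$. It is almost everywhere a convex combination of the indicators of two superlevel sets of $g$. The density $w^\circ=\sum_jc_jb_j^\circ$ satisfies
$$\int rw^\circ\,d\mathcal D\ge V_*-2\operatorname{err}(g)-1/T.$$

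*Proof.* The first two claims follow from the definition of $U^\circ$. The label rule with labels $\lceil JU^\circ\rceil$ pulls the arm of smallest ideal rank unless the smallest label is tied. There is no such tie with probability
$$\sum_j\frac KJ(1-s_j)^{K-1}\ge(1-1/J)^K\ge1-1/T.$$
Now apply (1). ∎

### B.2 Proof of Theorem 3.2

We may assume $KD\le T$. Put $\delta=1/(KT)$. We use the standard packing argument. Suppose $N\ge2$ members of $\mathcal A$ are pairwise more than $\delta$ apart in $L^1(\mathcal D)$. With positive probability, $n=\lceil2\delta^{-1}\log N\rceil$ random points distinguish all of them. Thus $N\le(2n)^D$, which gives $\log N\le CD\log T$.

Let $\mathcal C$ be a maximal separated family together with $\emptyset$ and $\mathbb R^d$, and let $Q_0$ be uniform. In each $b_j^\circ$, replace the two sets by their nearest members of $\mathcal C$. Then mix with $\emptyset$ or $\mathbb R^d$ to restore the mass $s_j$. Each operation changes $b_j^\circ$ by at most $\delta$ in $L^1$, so $w^\circ$ changes by at most $2/T$. Lemmas B.1 and B.2 give
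$$\mathbb ER_T\le2T\operatorname{err}(g)+3+\frac{K\log|\mathcal C|}\eta+\frac{\eta T}2.$$
Take $\eta=\sqrt{K\log|\mathcal C|/T}$. ∎

## C Proofs for Section 3.2

### C.1 Useful Lemmas

Call a subset of the line *$m$-simple* if the line splits into at most $m+1$ intervals on which its indicator is constant.

**Lemma C.1.** If $N_f(\varepsilon)\le m$, there are nested $m$-simple sets $E_0\supseteq E_1\supseteq\cdots$, at most $\lceil1/\varepsilon\rceil$ of them nonempty, such that $g=\varepsilon\sum_i\mathbf 1_{E_i}$ satisfies $|g-f|\le\varepsilon$.

*Proof.* Fix $i\ge0$. Call a point low if $f\le i\varepsilon$ there, and high if $f\ge(i+1)\varepsilon$. Let $n(z)\le m+1$ be the length of a longest alternating sequence of such points in $(-\infty,z]$.

If $z$ is low or high, a longest sequence can be taken to end at $z$. Hence $n(z')>n(z)$ whenever $z'>z$ is of the opposite kind. The level sets of $\max\{n,1\}$ are therefore at most $m+1$ intervals, none of which contains both kinds.

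Let $E_i$ be the union of those that contain a high point. Then
$$\{f\ge(i+1)\varepsilon\}\subseteq E_i\subseteq\{f>i\varepsilon\}.$$
These inclusions imply all the claims. ∎

**Lemma C.2.** Partition the arm space into $G\le T$ groups of $K$ cells, each of mass $1/(GK)$. In each group, one uniformly random cell is good. Rewards are Bernoulli with mean $a+\Delta$ on good cells and $a$ elsewhere, both in $[\frac14,\frac34]$. If $\Delta\le\sqrt{GK/T}/250$, every algorithm has expected regret at least $\Delta T/8$.

*Proof.* Fix a group $i$ and the good cells of the other groups. Let $P_k$ be the law of the history when cell $k$ of group $i$ is good, and $P_0$ its law when none is. Let $\tau_i$ be the time of pull number $\lceil16T/G\rceil\le17T/G$ in group $i$. Let $\delta_k$ be the total variation distance between $P_0$ and $P_k$ for histories stopped at $\tau_i\wedge T$.

Each pull of cell $k$ contributes at most $16\Delta^2/3$ to the divergence $\mathrm{KL}(P_0\|P_k)$. Pinsker's and Jensen's inequalities give
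$$\frac1K\sum_k\delta_k\le\sqrt{\frac83\Delta^2\frac{17T}{GK}}\le\frac1{32}.$$

Let $n_k$ be the sum over rounds of the conditional probability, given the past, of pulling cell $k$. That cell is offered with probability at most $1/G$, so $n_k\le T/G$. Consequently, for $1\le k,k'\le K$,
$$\mathbb E_kn_k\le\mathbb E_{k'}n_k+\frac TG\big(\delta_k+\delta_{k'}+P_k(\tau_i\le T)\big).$$

Average over $k$, $k'$ and the other groups, and sum over $i$. The first terms add up to $T/K$. At most $G/16$ groups can have $\tau_i\le T$. So the expected number of good pulls is at most $T/K+T/8$. A good arm is offered with probability $1-(1-1/K)^K\ge1/K+1/4$, and the claim follows. ∎

### C.2 Proof of Corollary 3.3

Let $\mathcal A$ consist of the sets $\{x:x^\top\theta\in E\}$ with $\theta\in\mathbb R^d$ and $E$ $m$-simple. On $n$ points, the weak order induced by $\theta$ is determined by its position relative to $\binom n2$ hyperplanes. There are at most $n^{2d}$ such orders, and each yields at most $2n^m$ subsets. So we may take $D=2d+m$ and apply Theorem 3.2 to the function from Lemma C.1. In the sparse case, a union over at most $d^s$ supports gives $D=s\log_2d+2s+m$. ∎

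### C.3 Proof of Theorem 3.4

*Upper bound.* Put $\varepsilon=2\mathfrak r_T(f)/T$. If $\varepsilon\ge\operatorname{osc}f$, every algorithm has regret at most $2\mathfrak r_T(f)$. Otherwise the definition of $\mathfrak r_T$ forces $\sqrt{K(d+N_f(\varepsilon))T}\le\mathfrak r_T(f)$. Since $N_{f\circ h}=N_f$, Corollary 3.3 applies.

*Lower bound.* Fix $\varepsilon<\operatorname{osc}f$, an integer $1\le m\le N_f(\varepsilon)$, and $0<\Delta\le\varepsilon$. By continuity, there are a level $a$ and $m+1$ increasing points at which $f$ alternates exactly between $a$ and $a+\Delta$. We realize the instances of Lemma C.2 in two ways, at first with $h$ a nondecreasing step function.

1. Suppose $G\le(m-1)/2$. Take standard Gaussian arms, a fixed $\theta_*$, and consecutive quantile intervals of $x^\top\theta_*$ as cells. Any pattern of $G$ good cells has at most $2G+1$ constant runs. Let $h$ map these runs, in order, to points of the alternating sequence with the required values.

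2. Suppose $G\le d/2$. Let group $i$ consist of $K$ equally spaced points on the unit circle in coordinates $2i-1,2i$. Let $\theta_*$ be the sum of the good points, divided by $\sqrt G$. Then $\sqrt G\,x^\top\theta_*$ equals 1 on good points and is at most $\cos(2\pi/K)$ on the others. One crossing of $f$ suffices, after replacing $\theta_*$ by $-\theta_*$ if that crossing is downward. The points may be replaced by small smooth bumps.

In both cases $h$ is a $\mathcal D$-almost sure limit of smooth increasing bijections. Because $f$ is continuous and $T$ is finite, the expected regret of any fixed algorithm converges along this approximation.

One of the two constructions allows an integer $G$ with $c\min\{d+m,T\}\le G\le T$. Taking $\Delta=\min\{\varepsilon,\sqrt{GK/T}/250\}$ gives
$$R_T^*(f)\ge c\min\{\varepsilon T,\sqrt{K(d+m)T}\}.$$
Take the supremum over $m$ and $\varepsilon$. ∎

### C.4 Proof of Proposition 3.5

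Start from the link $\frac34-\frac14\min\{|z|,2\}$, with Bernoulli rewards. Cut $[0,1]$ into $G=\lceil T^{1/3}\rceil$ equal cells. On cell $i$, add $\sigma_i/8$ times the distance to the cell's boundary, where the $\sigma_i$ are independent fair signs. The link stays unimodal and $1$-Lipschitz.

The divergence between the histories under the two values of one sign is at most $\frac TG\cdot\frac{16}3(8G)^{-2}\le\frac1{12}$. When $|Z|$ is in the middle half of cell $i$, the sign $\sigma_i$ determines the better arm, and the gap is at least $1/(32G)$. By Pinsker's inequality, the agent then errs with probability at least $1/3$. Such rounds have constant probability, so the regret is at least $cT/G$. ∎

## D Proof of Theorem 3.6

Put $m=\max\{1,N_f(\varepsilon)\}$. We may assume $\varepsilon\le1$ and $Km\le T$.

Apply Lemma C.1 to $f\circ F^{-1}$, and replace the resulting function on each bin by its value at the midpoint. Each superlevel set changes on at most $m$ bins, so the function changes by at most $2m/J$ in $L^1$. We obtain a function $g$ of $z(x)$ whose superlevel sets are $m$-simple unions of bins, with
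$$e:=\operatorname{err}(g)\le\operatorname{err}(f_\theta)+\varepsilon+2m/T.$$

We analyze one stage, and imagine that it continues for $T$ cycles even if step 6 ends it. The learner's trajectory is independent of the auditors. Let $\mathbb E_t$ denote expectation over one round played with the label probabilities of cycle $t$. Put
$$\rho_t=V_*-\mathbb E_t\,r(\text{default})\ge0.$$
For a dyadic rectangle $B$, let $\mathbf 1_B$ indicate the event $(z(x_1),v)\in B$. Define
$$\Gamma_t(B,o)=\sum_{\tau\le t}\mathbb E_\tau\big[(r(o)-r(\text{default}))\mathbf 1_B\big],$$
$$H(B)=\sum_{\tau\le T}\mathbb E_\tau\big[(\max_ar(x_a)-r(\text{default}))\mathbf 1_B\big].$$
Then $\Gamma_t(B,o)\le\alpha T$. Summing $H(B)$ over the rectangles of one shape gives $\sum_t\rho_t$.

### D.1 Useful Lemmas

**Lemma D.1.** If $\eta\ge\eta_*:=e+2\sqrt{Km\log J/T}$, then $\mathbb E\sum_{t\le T}\rho_t\le4\eta T$.

*Proof.* An $m$-simple union of bins has prior probability at least $\frac12J^{-m}(1-1/J)^{J-1}\ge J^{-3m}$. Lemmas B.1 and B.2 therefore bound the sum by
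$$2Te+1+3Km\log J/\eta+\eta T/2\le4\eta T.\qquad∎$$

**Lemma D.2.** For every $t\le T$ there is a partition $\mathcal P$ of the unit square into dyadic rectangles, with options $o_B$, such that
$$\sum_{\tau\le t}\rho_\tau\le2Te+1+K\sum_{B\in\mathcal P}\Gamma_t(B,o_B),\qquad\sum_{B\in\mathcal P}\sqrt{\operatorname{area}(B)}\le C\sqrt m\log J.$$

*Proof.* Consider the hybrid rule in which arm 1 uses its ideal rank $U^\circ_1$ for $g$ in place of its rank $U_1$, while the other arms keep their ranks. Its gain over the default is
$$\mathbb E_\tau\Big[\big(r(x_1)-r(\text{rival})\big)\big(\mathbf 1\{U_1^\circ<U'\}-\mathbf 1\{U_1<U'\}\big)\Big].$$
Both $U_1^\circ$ and $U_1$ are uniform and independent of the rival and its rank. So the terms containing $r(\text{rival})$ cancel. What remains is $(V^\circ-\mathbb E_\tau r(\text{default}))/K$, which is at least $(\rho_\tau-2e)/K$ by (1).

Fix a value of $\zeta$ in $U_1^\circ$ for which the total gain up to cycle $t$ is at least its average. The hybrid rule now pulls the candidate exactly when $v>\psi(z)$, where $\psi$ is a nonincreasing function of $g$. Round $\psi$ up to a multiple of $1/J$. This changes the total gain by at most $T/J\le1/K$. The function $\psi$ is constant on bins, and every set $\{\psi<v\}$ is $m$-simple.

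For a dyadic interval $I$ of length at least $1/J$, let $I'$ be its parent. Put $u(I)=\max_I\psi$ and $l(I)=\min_I\psi$. For the parent of $[0,1]$, use $u=1$ and $l=0$. The rectangles
$$I\times(u(I),u(I')]\qquad\text{and}\qquad I\times(l(I'),l(I)]$$
partition, respectively, the region where the candidate is pulled and the region where the rival is pulled. Splitting their vertical sides into dyadic intervals gives $\mathcal P$ and the first inequality.

For each $v$, at most $m$ intervals $I'$ of a given length meet both $\{\psi<v\}$ and its complement. Integrating over $v$ gives $\sum_{I'}(u(I')-l(I'))\le m$. Thus, at each depth and for each option, the heights $h_I$ of the rectangles add up to at most $2m$. By Cauchy–Schwarz,
$$\sum_I\sqrt{|I|\,h_I}\le\sqrt{2m}.$$
A vertical side splits into at most two dyadic intervals of each length, which costs a constant factor. There are $1+\log_2J$ depths. ∎

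**Lemma D.3.** If $C_0$ is large enough, each auditor satisfies the following for all $t\le T$, with probability at least $1-J^{-20}$.

1. If $\Gamma_t(B,o)\ge\gamma$, it has raised its flag by cycle $t$.
2. If it raises its flag, then $H(B)\ge\gamma/4$.
3. Its reward up to cycle $t$ is at most $q\gamma$ below that of the default arms in the same rounds.

*Proof.* Condition on the learner's trajectory, and give every offered arm a potential reward. Let $y^0$, $y^o$ and $y^A$ be the rewards of the default, of option $o$, and of the choice of Exp3-IX.

The expected number of activations is $n=q\alpha T\ge\Lambda^2$, and $q\gamma=\Lambda\sqrt n$. Let $\sum^+$ range over activations up to cycle $t$ with $\sigma=1$. The score equals
$$2\sum\nolimits^+(y^A-y^0)+\sum_{\text{activations}}2\sigma y^0.$$

The sums below have bounded increments and total conditional variance at most $4n$. By Freedman's inequality, uniformly in $t$ and up to errors $C\sqrt n\log J$,
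$$\sum_{\text{activations}}2\sigma y^0=0,\qquad2\sum\nolimits^+(y^o-y^0)=q\Gamma_t(B,o),\qquad2\sum\nolimits^+(y^A-y^0)\le qH(B).$$

Anytime Exp3-IX with two actions has realized regret at most $C\sqrt k\log(2/\delta)$ after $k$ steps, with probability $1-\delta$ (Neu, 2015, Theorem 1). By Chernoff's bound there are at most $2n$ activations. A union bound over $k$ therefore gives
$$\sum\nolimits^+(y^A-y^0)\ge\max\Big\{0,\sum\nolimits^+(y^o-y^0)\Big\}-C\sqrt n\log J.$$

Choose $C$ to obtain the stated probability. Then choose $C_0$ so that the errors add up to at most $q\gamma/4$. The score lies between $q\Gamma_t-q\gamma/4$ and $qH+q\gamma/4$, which proves 1 and 2. The last display proves 3. ∎

### D.2 Proof of Theorem 3.6

There are at most $AJ^2\le J^5$ auditors. The exceptional events in Lemma D.3 and below have total probability at most $J^{-14}$. They contribute $O(1)$ to the regret of a stage.

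*Cost of auditing.* Each type has $\pi/\alpha$ auditors on average. By Lemma D.3(3), they lose at most $\pi q\gamma/\alpha\le\Lambda^3T/W$ in expectation. By optional stopping, the expected regret of a stage is at most
$$(A+1)\,\mathbb E\sum_{t\le\text{end of stage}}\rho_t+\Lambda^3/\eta+O(1).\tag{2}$$

*A stage ends before its regret is large.* Condition on the learner and fix a type. Consider the first cycle, if any, at which at least $2W/\gamma$ rectangles have $\Gamma_t(B,o)\ge\gamma$.

If $\pi=1$, all of them have auditors. Otherwise the number with auditors is binomial with mean at least $2\Lambda$. It is then at least $\Lambda=\pi W/\gamma$, except with probability $\exp(-\Lambda/4)\le J^{-20}$. In both cases, Lemma D.3(1) ends the stage by that cycle.

Hence, at any cycle before the last, the rectangles of a type with $\gamma\le\Gamma_t<2\gamma$ have total gain at most $4W$. Every pair $(B,o)$ with $\Gamma_t(B,o)\ge2\Lambda\sqrt{\alpha T}$ is counted by some type. Lemma D.2 now gives
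$$\sum_{t\le\text{end of stage}}\rho_t\le2Te+2+K\big(C\Lambda\sqrt{mT}\log J+4AW\big).$$
For $\eta<\eta_*$ this is $\tilde O(K\eta_*T)$. There are $O(\log J)$ such stages.

*A stage with large $\eta$ rarely ends.* Let $\eta\ge\eta_*$. By Lemma D.1, the expected number of auditors of one type with $H(B)\ge\gamma/4$ is at most $16\pi\eta T/\gamma$. Lemma D.3(2), Markov's inequality and a union bound over types show that the stage ends with probability at most
$$16A\eta T/W+J^{-14}\le1/3.$$
The first such stage has $\eta\le2\eta_*$. By (2) and Lemma D.1, these stages together cost $\tilde O(\eta_*T)\sum_{i\ge0}(2/3)^i$.

The total is $\tilde O(K\eta_*T)$, which is the claimed bound.

*Running time.* Only the equation for $\lambda$ needs comment. Use bisection to find the two adjacent points of $\mathbb Z/T$ that bracket its root, and mix their two laws to obtain mass exactly $s_j$. This takes polynomially many steps, since $w_t\ge c_J=J^{1-K}$.

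The mixture preserves monotonicity in $j$ and changes every probability by a factor within $\exp(\pm1/T)$. If the importance weights use the density actually played, Lemma B.1 changes by $O(1+\eta)$. For $T$ above an absolute constant, this fits within the slack in Lemma D.1. ∎

## E Proof of Theorem 3.7

In this appendix, constants may depend on $K,L,\mu,M$. We may assume that $T$ exceeds such a constant and that $T\ge d\log^{24}T$, since otherwise $R_T\le T$ suffices. Reflecting $f$ and $\theta_*$ changes neither $r$ nor $N_f$, so directions matter only up to sign. Write $Z=X^\top\theta_*$.

### E.1 Useful Lemmas

Since $\mathbb E\|S(X)\|<\infty$, integration by parts gives Stein's identity $\mathbb E[\phi S]=\mathbb E[\nabla\phi]$ for bounded Lipschitz $\phi$. Hence
$$\mathbb E[yS(X)]=\mathbb E[f'(Z)]\,\theta_*,\qquad\nu_k=\mathbb E[f'(Z)\varphi_k(X^\top\theta_0)]\,\theta_*.\tag{3}$$

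We also use the standard median-of-means bound. Given $n\ge C\log T$ i.i.d. vectors with coordinate variances at most $\sigma^2$, the Euclidean error is at most $C\sigma\sqrt{d\log T/n}$ with probability $1-T^{-3}$. We can take $\sigma=C$ for $yS$ and $\sigma=C/\xi$ for $yS_k$.

**Lemma E.1.** With probability $1-O(1/T)$, step 3 finds a pair $(k,l)$. Moreover, $\|\nu_k\|_2\ge\xi^2/2$, and outside a set of $\mathcal D$-measure $T^{-3}$ every arm in $E_k$ has a larger mean than every arm in $E_l$.

*Proof.* We have $n_0\ge d\log^{12}T$. By (3), the median-of-means bound and Hoeffding's inequality, the following errors are all at most $\xi^4$ with the stated probability:

- the error $\|\theta_0-\theta_*\|_2$;
- every $\|\hat\nu_k-\nu_k\|_2$;
- the error of $\hat a_k$ for every slab of mass at least $\xi^2$.

By sub-Gaussianity, $|x^\top(\theta_0-\theta_*)|\le\xi/2$ outside a set of measure $T^{-3}$. Off that set, $r=f(k\xi)+O(\xi)$ on $E_k$. So $\hat a_k=f(k\xi)+O(\xi)$ for every slab of mass at least $\xi^2$. Since $\sqrt\xi\gg\xi$, every pair accepted in step 3 has the claimed properties.

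It remains to exhibit an acceptable pair. The density $p_Z$ has score $\mathbb E[\theta_*^\top S\mid Z]$, so its Fisher information is at most $M$. By Cauchy–Schwarz,
$$p_Z\le\sqrt M,\qquad|p_Z(z)-p_Z(z')|\le M^{3/4}|z-z'|^{1/2}.$$

Choose a constant $R$ with $L\,\mathbb P(|Z|>R)\le\mu/4$. Cut $[-R,R]$ at points $z_i$ with a constant spacing $u$ satisfying $2RLM^{3/4}\sqrt u\le\mu/8$. Then
$$\Big|\sum_ip_Z(z_i)\big(f(z_{i+1})-f(z_i)\big)\Big|\ge\mu/2,$$
so one term has size at least $\mu u/(4R)$. For that term, $p_Z(z_i)\ge\mu/(4RL)$. On the corresponding interval $I$ we therefore have $p_Z\ge c$, and the values of $f$ at its endpoints differ by at least $2c$.

Let $a$ be the smaller endpoint value. There is a subinterval of $I$ on which $f\ge a+c$ and whose endpoint values differ by at least $c$. The $O(1/\xi)$ tents supported in it add up to one, except within $2\xi$ of its ends. One of them therefore has $|\int f'\varphi_k|\ge c'\xi$. By (3) and the Hölder bound on $p_Z$,
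$$\|\nu_k\|_2\ge p_Z(k\xi)\,c'\xi-O(\xi^{3/2})-O(\xi^3)\ge c''\xi.$$
Here the $O(\xi^3)$ term accounts for replacing $X^\top\theta_0$ by $Z$ inside $\varphi_k$.

Let $\varphi_l$ be a tent supported in $I$, within $3\xi$ of the endpoint where $f=a$. Both slabs have mass at least $c\xi-T^{-3}$, and $\hat a_k-\hat a_l\ge c-O(\xi)$. So $(k,l)$ is acceptable. ∎

### E.2 Proof of Theorem 3.7

Steps 1 and 2 cost $O(\sqrt{dT})$. Work on the event of Lemma E.1.

Whether a round is free depends only on arms $2,\dots,K$, and has probability at least $\xi^{2K-2}$. Given which rounds are free, the records are i.i.d. with mean $\nu_k$, because $S_k$ vanishes off $E_k$.

Let $\delta_i=\min_\pm\|\hat\theta_i\pm\theta_*\|_2$. With probability $1-O(T^{-2})$,
$$\delta_{i+1}\le C\xi^{-K-2}\sqrt{d\log T/2^i}.\tag{4}$$
Indeed, (4) is trivial unless $2^i\xi^{2K-2}$ exceeds a large multiple of $\log T$. In that case Chernoff's bound supplies at least $2^{i-1}\xi^{2K-2}$ records. Then (4) follows from (3), the median-of-means bound and $\|\nu_k\|_2\ge\xi^2/2$.

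By Lemma E.1, the forced pulls have total expected regret $O(1)$. Apart from these, the second round of a pair has expected regret at most that of the first.

Let $\bar f$ agree with $f$ on $[-\log T,\log T]$ and keep its endpoint values outside. Reflect it if $\hat\theta_i$ is closer to $-\theta_*$. Lipschitz continuity and sub-Gaussianity give
$$\operatorname{err}(\bar f_{\hat\theta_i})\le C\delta_i+1/T.$$
By Theorem 3.6, conditionally on the past, epoch $i$ has expected regret
$$\tilde O\Big(2^i(\varepsilon+\delta_i+1/T)+\sqrt{(1+N_{\bar f}(\varepsilon))2^i}\Big)$$
for every $\varepsilon>0$. Insert (4) and sum over the epochs, all of which have $2^i\le T$. This proves the theorem. ∎
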